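\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Nearly Optimal Growth of the Dynamic Range in Residue Number Systems with a Fixed Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a residue number system with $L$ real moduli of size at most $M$, in which every remainder may have an error of size at most $\tau$. We study how fast the best possible dynamic range grows with $L$ when the ratio $q=M/(2\tau)$ is fixed. A packing argument limits the growth factor per modulus to $q$, while moduli chosen for the standard robust Chinese remainder theorem give less than $q/2$. In this paper, we show that the packing bound is nearly attained as $L\to\infty$. For every $q>4$, the growth factor is at least $q-8/5$. For large $q$, it is at least $q-O(\log\log q/\log q)$, so that even the additive gap tends to zero. The gap is positive when $2q$ is an odd integer. For the proposed moduli, the folding integers are determined with $O(L)$ arithmetic operations, where the constant depends on $q$ and on the desired growth factor. The same growth is obtained with integer moduli when $M$ is an integer of size at least a constant times $q^L$. The proof treats each value of the common shift of the remainders with its own lattice code, and then merges these codes without asymptotic loss of rate.
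\end{abstract}

\begin{IEEEkeywords}
Chinese remainder theorem, dynamic range, moduli selection, residue number systems, robust reconstruction, zero-error capacity.
\end{IEEEkeywords}

\section{Introduction}
A residue number system represents a large number by its remainders with respect to several moduli. In phase unwrapping, multiwavelength ranging and frequency estimation from undersampled waveforms, the remainders are measured, and all of them are slightly wrong. One then tries to determine the folding integers, i.e., the quotients of the number by the moduli. The length of the longest initial interval on which this is always possible is the dynamic range. The hardware fixes an upper bound $M$ on the moduli and a bound $\tau$ on the remainder errors, and the designer chooses the moduli. Two questions follow: $1)$ By what factor can each additional modulus multiply the dynamic range? $2)$ Can this factor be attained with a fast reconstruction algorithm?

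The robust Chinese remainder theorem (CRT) of Wang and Xia \cite{WX} uses moduli that are pairwise co-prime multiples of a common factor larger than $4\tau$. With this choice, each additional modulus contributes a factor smaller than $M/(4\tau)$ (see Proposition \ref{pr:crt} in Section \ref{sec:pre}). More general moduli were treated by the multi-stage method of \cite{XXW}. Parhami \cite{Par} showed for two moduli that a smaller range allows larger errors. Xiao, Xia and Huo \cite{XXH} determined this trade-off exactly, gave closed-form algorithms, and applied them to more moduli in a cascade. For any given set of integer moduli, the trade-off was characterized in \cite{XHYX}, and recently in \cite{GX} for non-uniform error bounds. These characterizations do not say which moduli are best. A random selection with a search-based decoder was proposed in \cite{XHYX}. In \cite{YGLH}, the best common-factor moduli were found for systems with at most four moduli. To our knowledge, no earlier construction has a growth factor above $M/(4\tau)$ per modulus, whereas a packing argument only excludes factors above $M/(2\tau)$ (see Proposition \ref{pr:pack}).

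A related problem is that of packing cubes in a torus, or equivalently, of finding the Shannon capacity of odd cycles and fraction graphs \cite{Bau,Lov}. Bohman \cite{Boh} proved that the capacity of a long odd cycle differs from the packing bound by $o(1)$. Buys, Polak and Zuiddam \cite{BPZ} extended this to all fraction graphs by means of lattices. A residue number system has to do more than such a packing. As the unknown number increases, all the remainders move together, so the codewords must stay apart under every common shift of their coordinates. This shift is the source of the factor $2$ between the two bounds above.

In this paper, we remove that factor. We fix $q=M/(2\tau)$, allow real moduli, and let their number $L$ tend to infinity. For every $q>4$, we obtain a dynamic range of at least $M\gamma^L$ for any fixed $\gamma<q-8/5$ and all large $L$ (Theorem \ref{th:const}). For $q\le4$, the dynamic range never exceeds $M$. For large $q$, we improve the condition to
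\begin{equation}
\gamma<q-C\,\frac{\log\log q}{\log q}
\end{equation}
with an absolute constant $C$ (Theorem \ref{th:main}). Thus the best growth factor is $M/(2\tau)-o(1)$ as $M/\tau\to\infty$. In both cases, the folding integers are found with $O(L)$ arithmetic operations. The results are asymptotic: the required size of $L$ and the constant in $O(L)$ depend on $q$ and $\gamma$, and we make no attempt to keep them small. The moduli have to be specified to a number of bits proportional to $L$.

The proof has two main steps. First, for one fixed value of the common shift, we construct a lattice in which the first nonzero block of a harmful vector determines all the later blocks. One extra coordinate then excludes all harmful vectors. Second, we merge the codes for different shifts by a two-dimensional convolution. The second step is a counterpart, for group codes, of the theorem of Gargano, K\"orner and Vaccaro \cite{GKV} on the capacity of a family of graphs. Their codes are nonlinear, while a residue number system requires a cyclic structure.

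The paper proceeds as follows. Section \ref{sec:pre} states the problem and the known bounds. Section \ref{sec:moduli} turns a cyclic code into moduli and gives the reconstruction algorithm. Section \ref{sec:merge} merges codes for different shifts. Sections \ref{sec:const} and \ref{sec:main} prove the two lower bounds. Section \ref{sec:gen} treats integer moduli and the relation to Shannon capacity, and Section \ref{sec:con} concludes.

\textit{Notations:} We write $[x]=\lfloor x+1/2\rfloor$, applied entrywise to vectors and matrices, and $\langle x\rangle=|x-[x]|$. The all-one vector is $\one$, and $e_i$ is the $i$-th unit vector. For a vector, $\|\cdot\|$ is the maximum norm. For a matrix, it is the induced norm, i.e., the largest absolute row sum. Logarithms are natural unless a base is shown.

\section{Preliminaries}\label{sec:pre}
Let $m_1,\cdots,m_L\in(0,M]$ be real moduli. A real number $N\ge0$ is written as
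\begin{equation}
N=n_im_i+r_i,\qquad n_i\in\Z,\quad 0\le r_i<m_i.
\end{equation}
As in \cite{XXH}, we observe $\tilde r_i=r_i+\triangle r_i$, where $0\le\tilde r_i<m_i$ and $|\triangle r_i|\le\tau$. The \emph{dynamic range} is the supremum of all $D$ such that the observations determine $n_1,\cdots,n_L$ whenever $N$ is known to lie in $[0,D)$. In that case $n_im_i+\tilde r_i$ is within $\tau$ of $N$. We allow repeated moduli. This changes nothing, since one observation can be used several times.

Let $D_L$ be the supremum of the dynamic ranges of all systems with at most $L$ moduli in $(0,M]$. By scaling, $D_L/M$ depends only on $L$ and
\begin{equation}
q\triangleq\frac{M}{2\tau}.
\end{equation}
The lower and upper \emph{growth factors} are
\begin{equation}
\gamma^-(q)\triangleq\liminf_{L\to\infty}\left(\frac{D_L}{M}\right)^{1/L}\quad\mbox{and}\quad
\gamma^+(q)\triangleq\limsup_{L\to\infty}\left(\frac{D_L}{M}\right)^{1/L}.
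\end{equation}
We call $\gamma>1$ \emph{achievable at $q$} if the following holds for all sufficiently large $L$. There are at most $L$ moduli in $[M/2,M]$, all rational multiples of $M$, for which the folding integers of every $N\in[0,M\gamma^L)$ can be determined with $O(L)$ arithmetic operations, comparisons and roundings. This implies $\gamma^-(q)\ge\gamma$.

\subsection{Known Bounds}
The following result is quoted for comparison only.

\begin{proposition}[\cite{WX}]\label{pr:crt}
Suppose that $m_i=m\Gamma_i$ with pairwise co-prime integers $\Gamma_i$, and that $\tau<m/4$. Then the dynamic range is $m\Gamma_1\cdots\Gamma_L$.
\end{proposition}

This range equals $m_1\cdots m_L/m^{L-1}$, which is less than $M(q/2)^{L-1}$ for $L\ge2$. The next bound is Dirichlet's pigeonhole argument. A version for prime moduli appears in \cite[Remark 2]{XHYX}. We give a proof for the present model.

\begin{proposition}\label{pr:pack}
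If $q\ge1$, then $D_L\le Mq^L+2\tau$, and hence $\gamma^+(q)\le q$. If $q\le4$, then $D_L\le M$.
\end{proposition}
\begin{IEEEproof}
Suppose that all the remainders of a number $N$ are at most $4\tau$. Then each of them is within $2\tau$ of the corresponding remainder of the number $2\tau$. Indeed, the latter remainder is $2\tau$ if $m_i>2\tau$, and otherwise both lie in $[0,2\tau)$. The midpoints are therefore valid observations of both numbers. Applying this to $N=t+2\tau$ gives the following fact:

$(\ast)$ If $t\ge M$ and every $m_i$ has a multiple within $2\tau$ of $t$, then the dynamic range is at most $t+2\tau$.

In the torus $\prod_i\R/m_i\Z$, a box with sides $\min(2\tau,m_i)$ occupies at least a fraction $q^{-L}$ of the volume. Hence two of its translates by $jM\one$, $0\le j\le\lfloor q^L\rfloor$, meet. So $(\ast)$ applies to some $t\le Mq^L$.

Now let $q\le4$, and let $m\le8\tau$ be the largest modulus. All the remainders of $m$ are less than $4\tau$. If $m>2\tau$, then $m$ and $2\tau$ have a common observation but different folding integers. If $m\le2\tau$, the same holds for $m$ and $0$.
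\end{IEEEproof}

\subsection{Codes for Arcs}
An \emph{arc} is an interval $A=[\theta-a,\theta+a]$ with $|\theta|\le a<1/4$. So an arc contains $0$ and is shorter than $1/2$. The family of all arcs with half-length $a$ is denoted by $\cA_a$. The center $\theta$ will represent the common shift. A vector $x\in\R^n$ \emph{escapes} $A$ if $x\notin A^n+\Z^n$. We use three kinds of codes of length $n$ for a family $\cA$ of arcs, or for a single arc.
\begin{enumerate}
\item A \emph{group code} is a finite subgroup $G$ of $\R^n/\Z^n$ whose nonzero elements escape every $A\in\cA$. Its growth factor is $|G|^{1/n}$.
\item A \emph{cyclic code of order $P$} is a vector $b\in\R^n$ such that $Pb\in\Z^n$, and $\nu b$ escapes every $A\in\cA$ for each integer $\nu$ not divisible by $P$. Its growth factor is $P^{1/n}$.
\item A \emph{box code} with positive integer sides $Y_1,\cdots,Y_r$ is a list $c_1,\cdots,c_r\in\R^n$ such that $\sum_lu_lc_l$ escapes every $A\in\cA$ for each nonzero $u\in\Z^r$ with $|u_l|<Y_l$ for all $l$.
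\end{enumerate}
We also use the norm
\begin{equation}
\spr(w)\triangleq\max(0,w_1,\cdots,w_n)-\min(0,w_1,\cdots,w_n),
\end{equation}
which is the shift pseudo-metric of \cite{XHYX} with one coordinate taken as a reference.

\section{Moduli and Reconstruction from a Cyclic Code}\label{sec:moduli}
In this section, let $q>4$ and $\epsilon=1/q<a<1/4$. Let $b\in[0,1)^n$ be a cyclic code of order $P\ge2$ for $\cA_a$. We repeat this code at geometrically decreasing scales, as is done with beat frequencies in interferometry \cite{TTJ}.

Let $H$ be a large even integer. The moduli have the form $m_i=M/f_i$, where the numbers $f_i\in[1,2]$ are arranged in layers:
\begin{equation}\label{eq:layers}
\begin{array}{lll}
\mbox{layer }0:& 1+j/H,& 0\le j\le H;\\
\mbox{layer }h\ (1\le h\le k):& 1+b_j/(HP^{h-1}),& 1\le j\le n.
\end{array}
\end{equation}
We number them so that $f_1=1$, i.e., $m_1=M$. Put $\Pi_{-1}=1$ and $\Pi_h=HP^h$ for $h\ge0$. Then $\Pi_hf_i$ is an integer for every $i$ in layer $h$.

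\begin{lemma}\label{lem:layer}
Let $H$ be sufficiently large in terms of $q$ and $a$. Suppose that an integer $\nu$ is divisible by $\Pi_{h-1}$ but not by $\Pi_h$. Then no real vector $w$, indexed by layer $h$, satisfies both $\spr(w)\le2\epsilon$ and $w_if_i\equiv\nu f_i\pmod 1$ for all $i$ in that layer.
\end{lemma}
\begin{IEEEproof}
Suppose that $w$ exists. Then there is $s$ with $|s|\le\epsilon$ and $|w_i+s|\le\epsilon$ for all $i$.

First let $h\ge1$, and take $H$ so large that $(1+1/H)\epsilon\le a$. The interval $[-s-\epsilon,-s+\epsilon]$ contains $0$, and $1\le f_i\le1+1/H$. So all the numbers $w_if_i$ lie in the dilate of this interval by $1+1/H$, and hence in one arc of $\cA_a$. But the vector $(\nu f_i)_i$ is congruent to $(\nu/\Pi_{h-1})b$ modulo $\Z^n$, and this vector escapes every such arc.

Now let $h=0$. By periodicity and symmetry, we may assume $1\le\nu\le H/2$. Put $t=\nu+s$. Since $tf_i\equiv(w_i+s)f_i\pmod1$, every $f$ in layer $0$ satisfies
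\begin{equation}\label{eq:tf}
\langle tf\rangle\le\epsilon f.
\end{equation}
Take $j=[H(1/2-s)/t]$ and $f=1+j/H$. We have $0\le j\le H$, because $0<1/2-s<3/4<t$. From $tf=\nu+s+tj/H$, we get
\begin{equation}
\langle tf\rangle\ge\frac12-\frac{t}{2H}\quad\mbox{and}\quad f\le\frac{\nu+1/2}{t}+\frac1{2H}.
\end{equation}
Therefore,
\begin{equation}
\langle tf\rangle-\epsilon f\ge\psi(\nu)\triangleq\frac12-\frac{\nu+2\epsilon}{2H}-\epsilon\,\frac{\nu+1/2}{\nu-\epsilon}.
\end{equation}
The function $\psi$ is concave on $[1,H/2]$. As $H\to\infty$, its values at the two endpoints tend to $(1-4\epsilon)/(2-2\epsilon)$ and $1/4-\epsilon$. Both are positive. So $\psi(\nu)>0$ for large $H$, which contradicts (\ref{eq:tf}).
\end{IEEEproof}

We fix such an $H$. The following algorithm finds the folding integer $n_1$ one layer at a time.

\begin{algorithm}[H]
\caption{Determination of the folding integers}
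\label{alg}
\begin{algorithmic}[1]
\State Compute $z_i=(\tilde r_i-\tilde r_1)/m_i$ for all $i$, and set $\hat\nu=0$.
\State For $h=0,1,\cdots,k$, do the following. For each integer $\mu\in[0,\Pi_h)$ with $\mu\equiv\hat\nu\pmod{\Pi_{h-1}}$, form the vector $w(\mu)$ with entries
\[
w_i(\mu)=\frac{z_i-\mu f_i-[z_i-\mu f_i]}{f_i},\qquad i\mbox{ in layer }h.
\]
Replace $\hat\nu$ by the candidate $\mu$ for which $\spr(w(\mu))\le\epsilon$.
\State Output $\hat n_i=[(\hat\nu M+\tilde r_1-\tilde r_i)/m_i]$ for all $i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:moduli}
For the moduli given by (\ref{eq:layers}), \textbf{Algorithm \ref{alg}} determines the folding integers of every $N\in[0,MHP^k)$. Consequently, if $1/q<a<1/4$ and $\cA_a$ has a cyclic code with growth factor larger than $\gamma>1$, then $\gamma$ is achievable at $q$.
\end{theorem}
\begin{IEEEproof}
Write $\nu=n_1$, so that $0\le\nu<\Pi_k$. Apart from this, we use only
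\begin{equation}\label{eq:obs}
\tilde r_i=N-n_im_i+\triangle r_i,\qquad n_i\in\Z,\quad|\triangle r_i|\le\tau.
\end{equation}
Put $w_i^0=(\triangle r_i-\triangle r_1)/M$. Then
\begin{equation}
z_i=\nu f_i-n_i+f_iw_i^0,\qquad\spr(w^0)\le\epsilon,\qquad|f_iw_i^0|\le2\epsilon<\frac12.
\end{equation}
Assume that $\hat\nu\equiv\nu\pmod{\Pi_{h-1}}$ before layer $h$ is processed, which is trivial for $h=0$. The candidate $\mu\equiv\nu\pmod{\Pi_h}$ has $w(\mu)=w^0$ on this layer, so it passes the test. If any candidate $\mu$ passes, then $w=w(\mu)-w^0$ satisfies $\spr(w)\le2\epsilon$ and $w_if_i\equiv(\nu-\mu)f_i\pmod1$. Lemma \ref{lem:layer} gives $\mu\equiv\nu\pmod{\Pi_h}$. By induction, Step 2 ends with $\hat\nu=\nu$. Step 3 then returns $[n_i-f_iw_i^0]=n_i$.

There are $H+1+kn$ moduli, and the algorithm takes $O(H^2+kPn)$ operations. The numbers $H,P,n$ do not depend on $k$. Taking $k=\lfloor(L-H-1)/n\rfloor$ proves the last statement.
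\end{IEEEproof}

\section{Merging Codes for Different Arcs}\label{sec:merge}
Theorem \ref{th:moduli} asks for one cyclic code that serves all the arcs. We now show that it is enough to find a separate group code for each arc. Three lemmas are needed.

\begin{lemma}\label{lem:groupbox}
Let $G$ be a group code of length $n$ for an arc $A$, and write $G$ as a direct sum of $r$ nontrivial cyclic groups. For every $k\ge1$, there is a box code for $A$ of length $nk$ with $r$ sides whose product is $|G|^k$.
\end{lemma}
\begin{IEEEproof}
Let $g_1,\cdots,g_r\in\R^n$ represent generators of the summands, with orders $o_1,\cdots,o_r$. Put
\begin{equation}
c_l=(g_l,\ g_l/o_l,\ \cdots,\ g_l/o_l^{k-1})\quad\mbox{and}\quad Y_l=o_l^k.
\end{equation}
Given a nonzero $u$ with $|u_l|<Y_l$, let $j$ be the largest integer such that $o_l^j$ divides $u_l$ for every $l$. Then $0\le j<k$. One block of $\sum_lu_lc_l$ equals $\sum_l(u_l/o_l^j)g_l$. This is a nonzero element of $G$, so it escapes $A$.
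\end{IEEEproof}

\begin{lemma}\label{lem:boxcyc}
Let $\cA$ be a family of arcs and $0<\delta<1/4$. Suppose that the enlarged intervals $A+[-\delta,\delta]$, $A\in\cA$, are arcs and have a common box code of length $n$ with sides $Y_1,\cdots,Y_r$. Then $\cA$ has a cyclic code of order at least $Y_1\cdots Y_r$ and length $n+r(\beta+1)$, where $\beta=\lceil\log_2(2r/\delta)\rceil$.
\end{lemma}
\begin{IEEEproof}
Let $c_1,\cdots,c_r$ be the box code and $c_{r+1}=0$. Put $B=2^\beta$, $P_1=1$, $P_{l+1}=BY_lP_l$, and $P=P_{r+1}$. Choose $v_1,\cdots,v_{r+1}\in[0,1)^n$ in turn so that $P_l\sum_{j\le l}v_j/P_j\equiv c_l\pmod{\Z^n}$. Let $b'=\sum_{j\le r+1}v_j/P_j$. Then $Pb'\in\Z^n$, and for $l\le r$,
\begin{equation}\label{eq:approx}
P_lb'\equiv c_l+\zeta_l\pmod{\Z^n},\qquad\|\zeta_l\|\le\sum_{j>l}\frac{P_l}{P_j}\le\frac{2}{BY_l}.
\end{equation}
Form $b$ by appending to $b'$ the coordinates $2^i/P_{l+1}$ for $0\le i\le\beta$ and $1\le l\le r$. The vector $Pb$ is integral.

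Suppose that $\nu b$ does not escape some $A\in\cA$. Fix $l$, and let $x_i\in A$ be congruent to $2^i\nu/P_{l+1}$ modulo $1$. The integer $x_{i+1}-2x_i$ has absolute value at most $|x_{i+1}-x_i|+|x_i|<1$, so it is zero. Hence $|x_0|=|x_\beta|/B<1/(2B)$. The integer $\rho_l=P_{l+1}x_0$ thus satisfies
\begin{equation}
\rho_l\equiv\nu\pmod{P_{l+1}}\quad\mbox{and}\quad|\rho_l|<Y_lP_l/2.
\end{equation}
Put $\rho_0=0$ and $u_l=(\rho_l-\rho_{l-1})/P_l$. These are integers with $|u_l|<(Y_l+1)/2\le Y_l$, and $\nu\equiv\sum_lu_lP_l\pmod P$. By (\ref{eq:approx}), the vectors $\nu b'$ and $\sum_lu_lc_l$ differ modulo $\Z^n$ by at most $2r/B\le\delta$. So $\sum_lu_lc_l$ does not escape $A+[-\delta,\delta]$. This forces $u=0$, and $P$ divides $\nu$.
\end{IEEEproof}

\begin{lemma}\label{lem:conv}
For $1\le j\le J$, let $b^{(j)}$ be a cyclic code for an arc $A_j$, of length $n$ and order at least an integer $Y$. For every $T\ge1$, the family $\{A_1,\cdots,A_J\}$ has a box code of length $n(T+J)(T+J^2)$ with $T^2$ sides equal to $Y$.
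\end{lemma}
\begin{IEEEproof}
Index the entries $u_s$ by $s\in\{1,\cdots,T\}^2$, and put $u_s=0$ for all other $s\in\Z^2$. Let $v_j=(j,j^2)$. The code is the linear map that sends $u$ to the vector with blocks
\begin{equation}
x_s=\sum_{i=1}^Ju_{s-v_i}\,b^{(i)},\qquad s\in\{1,\cdots,T+J\}\times\{1,\cdots,T+J^2\}.
\end{equation}
Fix $j$ and a nonzero $u$ with all $|u_s|<Y$. The linear function $\phi(s_1,s_2)=s_2-2js_1$ satisfies $\phi(v_i)-\phi(v_j)=(i-j)^2$. Choose $s$ to minimize $\phi$ among the indices with $u_s\ne0$. For $i\ne j$, we have $\phi(s+v_j-v_i)<\phi(s)$, and so $u_{s+v_j-v_i}=0$. Therefore $x_{s+v_j}=u_sb^{(j)}$. This block escapes $A_j$, since $0<|u_s|<Y$.
\end{IEEEproof}

Thus each arc is handled at its own extreme point of the support of $u$. The only extra blocks lie along the boundary of the array.

\begin{theorem}\label{th:merge}
Let $0<a<a'<1/4$ and $\gamma>1$. Suppose that each arc $[\theta-a',\theta+a']$ with $0\le\theta\le a'$ has a group code with growth factor larger than $\gamma$. Then $\cA_a$ has a cyclic code with growth factor larger than $\gamma$.
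\end{theorem}
\begin{IEEEproof}
A group is closed under negation, so the hypothesis also holds for $-a'\le\theta<0$. Put $\delta=(a'-a)/3$. Choose $\theta_1,\cdots,\theta_J\in[-a,a]$ so that every point of $[-a,a]$ is within $\delta$ of one of them. Take group codes for the arcs $[\theta_j-a',\theta_j+a']$, and a number $\gamma_1>\gamma$ smaller than all their growth factors.

Let $A_j=[\theta_j-a-2\delta,\theta_j+a+2\delta]$. We apply Lemma \ref{lem:groupbox} and then Lemma \ref{lem:boxcyc} to each group code. The number of appended coordinates does not depend on $k$. After padding with zeros, we get for every large $n$ a cyclic code for each $A_j$ of length $n$ and order at least $\lceil\gamma_1^n\rceil$.

Lemma \ref{lem:conv} gives a box code for $\{A_1,\cdots,A_J\}$. For each $A\in\cA_a$, the arc $A+[-\delta,\delta]$ lies in some $A_j$. A second application of Lemma \ref{lem:boxcyc} therefore gives a cyclic code for $\cA_a$ of order at least $\gamma_1^{nT^2}$ and length
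\begin{equation}
n(T+J)(T+J^2)+T^2\left(\lceil\log_2(2T^2/\delta)\rceil+1\right).
\end{equation}
Its growth factor exceeds $\gamma$ if we take first $T$ and then $n$ large enough.
\end{IEEEproof}

\section{Growth Factor within a Constant of the Packing Bound}\label{sec:const}
It remains to construct a code for one given arc. It is convenient to work on a circle of circumference $Q$, where the arc has length slightly less than $2$ and the code symbols are spaced about $1$ apart. Such an arc usually contains two symbols in each coordinate, which gives exponentially many vectors that do not escape. But if one symbol is near the center of the arc, there is no room for a second one. The next lemma arranges this situation in all the blocks after the first nonzero block. We write $\omega(x)$ for the last coordinate of a vector $x$.

\begin{lemma}\label{lem:trap}
Let $F$ be a nonsingular $n\times n$ integer matrix, $Q>0$, and $\Lambda=\{x\in\R^n:Fx\in Q\Z^n\}$. Let $I=[\theta-\alpha,\theta+\alpha]$ with $0\le\theta\le\alpha<Q/4$. Suppose that there are $0<c\le Q/3$ and $0\le\kappa\le1/20$ such that, with
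\begin{equation}
\eta\triangleq\theta\kappa+\tfrac12(1+\kappa)c\,\|F^{-1}\|,
\end{equation}
the following two conditions hold:
\begin{enumerate}
\item every nonzero $x\in\Lambda$ has $\|x\|>\alpha+\eta$;
\item every nonzero $x\in\Lambda\cap I^n$ has $|\omega(x)/c-1|\le\kappa$.
\end{enumerate}
Then, for every $k\ge1$, the arc $I/Q$ has a group code of length $nk+1$ and size $|\det F|^k$.
\end{lemma}
\begin{IEEEproof}
For $t=1,2,\cdots$, we choose $p_t\in\Z^n$ and $g_t\in\Z$, and define $z_t\in\R^n$ and $y_t\in\R$ by
\begin{equation}\label{eq:rec}
Fz_t=p_t+\sum_{s=1}^{t-1}p_{t-s}\,\omega(z_s),\qquad
y_t=g_t+\sum_{s=1}^{t-1}g_{t-s}\,\omega(z_s).
\end{equation}
The two sums involve only earlier choices. By rounding, we can take $p_t$ so that $\|Fz_t-(\theta/c)F\one\|\le1/2$, and we choose $g_t$ in the same way. Then
\begin{equation}\label{eq:round}
\left\|z_t-\frac\theta c\one\right\|\le\frac12\|F^{-1}\|\quad\mbox{and}\quad\left|y_t-\frac{\theta+Q/2}{c}\right|\le\frac12.
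\end{equation}
Let $\Omega$ be the lattice of all $(x^{(1)},\cdots,x^{(k)},\xi)\in\R^{nk+1}$ that satisfy
\begin{equation}\label{eq:omega}
\begin{split}
Fx^{(j)}-\sum_{i<j}p_{j-i}\,\omega(x^{(i)})&\in Q\Z^n\quad\mbox{for }1\le j\le k,\\
\xi-\sum_{i\le k}g_{k+1-i}\,\omega(x^{(i)})&\in Q\Z.
\end{split}
\end{equation}
The matrix of this system is integral and block triangular, with determinant $(\det F)^k$. So $\Omega$ contains $Q\Z^{nk+1}$ with index $|\det F|^k$. We show that $\Omega\cap I^{nk+1}=\{0\}$. Then $Q^{-1}\Omega/\Z^{nk+1}$ is the required code.

Take a vector of $\Omega$ with all coordinates in $I$. If all its blocks $x^{(j)}$ vanish, then $\xi\in Q\Z\cap I=\{0\}$. Otherwise, let $x^{(i)}$ be the first nonzero block. It belongs to $\Lambda$, so $v=\omega(x^{(i)})$ satisfies $|v/c-1|\le\kappa$ by condition 2). We claim that
\begin{equation}\label{eq:forced}
x^{(i+t)}=vz_t\quad\mbox{for }1\le t\le k-i.
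\end{equation}
Assume this for all smaller values of $t$. Then (\ref{eq:rec}) and (\ref{eq:omega}) give $x^{(i+t)}-vz_t\in\Lambda$. We have $\|x^{(i+t)}-\theta\one\|\le\alpha$, and $\|vz_t-\theta\one\|\le\eta$ by (\ref{eq:round}). Condition 1) now gives (\ref{eq:forced}).

The last relation in (\ref{eq:omega}) becomes $\xi\equiv vy_t\pmod Q$ with $t=k+1-i$. By (\ref{eq:round}),
\begin{equation}
\left|vy_t-\theta-\frac Q2\right|\le\kappa\left(\theta+\frac Q2\right)+\frac{(1+\kappa)c}{2}<\frac Q4.
\end{equation}
Hence $|\xi-\theta|>Q/4>\alpha$, which contradicts $\xi\in I$.
\end{IEEEproof}

\begin{theorem}\label{th:const}
Let $q>4$, and let $K\ge3$ be an integer with $2K^2/(2K-1)<q$. Then every $\gamma\in(1,K)$ is achievable at $q$. In particular, for every $q>4$,
\begin{equation}
q-\frac85\le\gamma^-(q)\le\gamma^+(q)\le q.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Choose $a$ and $a'$ with
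\begin{equation}
\frac1q<a<a'<\min\left(\frac14,\frac{2K-1}{2K^2}\right).
\end{equation}
We apply Lemma \ref{lem:trap} with $n=1$, $F=Q=K$, $\alpha=Ka'$, $c=1$, $\kappa=0$, and any $\theta\in[0,\alpha]$. Here $\Lambda=\Z$ and $\eta=1/(2K)$. Condition 1) holds because $\alpha+\eta<1$. Condition 2) holds because $I\subset(-1,2)$. So every arc in $\cA_{a'}$ with a nonnegative center has group codes with growth factors $K^{k/(k+1)}$, which tend to $K$. Theorems \ref{th:merge} and \ref{th:moduli} show that $\gamma$ is achievable.

For the last statement, let $K$ be the largest integer with $K+3/5<q$. Then $K\ge3$, $K\ge q-8/5$, and $2K^2/(2K-1)=K+K/(2K-1)\le K+3/5<q$. The upper bound is Proposition \ref{pr:pack}.
\end{IEEEproof}

\begin{example}
Let $F=Q=3$, $c=1$ and $I=[-0.2,1.2]$. Rounding in (\ref{eq:rec}) gives $(p_1,\cdots,p_4)=(2,0,1,0)$ and $(z_1,\cdots,z_4)=(2/3,4/9,17/27,52/81)$. If a nonzero vector of $\Omega$ stays in $I$, its first nonzero entry is $1$. Its next entry lies in $2/3+\Z$, so it is $2/3$. The following entries are then forced to be $4/9$, $17/27$, $52/81$, and so on.
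\end{example}

\begin{example}
Table \ref{tab} compares the bounds for four relative errors. With errors of at most $1\%$ of $M$, the growth factor is between $49$ and $50$.
\begin{table}[H]
\centering
\begin{tabular}{cccc}
\hline
$\tau/M$&Proposition \ref{pr:crt}&lower bound in Theorem \ref{th:const}&packing bound\\ \hline
$0.10$&$<2.5$&$4$&$5$\\
$0.05$&$<5$&$9$&$10$\\
$0.02$&$<12.5$&$24$&$25$\\
$0.01$&$<25$&$49$&$50$\\ \hline
\end{tabular}
\caption{Growth factor of the dynamic range per modulus.}
\label{tab}
\end{table}
\end{example}

\begin{remark}
When $K=p$ is prime, linear codes over $\mathbb{F}_p$ cannot replace Lemma \ref{lem:trap}. By Olson's theorem \cite{Ols}, any $r(p-1)+1$ vectors in $\mathbb{F}_p^r$ have a nonempty subfamily with sum zero. So a linear code of length $n$ with no nonzero word in $\{0,1\}^n$ needs at least $n/(p-1)$ parity checks. Its growth factor is at most $p^{1-1/(p-1)}=p-(1+o(1))\log p$. See \cite{CFG} for related limitations of linear codes.
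\end{remark}

\section{Asymptotically Exact Growth Factor}\label{sec:main}
The loss in Theorem \ref{th:const} has two causes. The number $K$ must be an integer, and the rounding in (\ref{eq:round}) misses the center of the arc by up to $1/(2K)$. We reduce both losses by using larger blocks. Throughout this section, $Q$ is a sufficiently large real number, the constants in $O(\cdot)$ are absolute, and
\begin{equation}
\lambda=\log Q,\qquad\alpha=1-\frac1{\lambda Q},\qquad I=[\theta-\alpha,\theta+\alpha]\quad\mbox{with }0\le\theta\le\alpha.
\end{equation}
A single parity check is enough unless the arc is almost symmetric.

\begin{lemma}\label{lem:far}
If $\theta\ge4\lambda/Q$, then $I/Q$ has a group code with growth factor larger than $Q$.
\end{lemma}
\begin{IEEEproof}
Let $K=\lceil Q+3\lambda\rceil$ and $n=\lfloor(K-1)/2\rfloor$. Since $1-Q/K\le4\lambda/Q$, we have $\theta-\alpha>-Q/K$. Also $\theta+\alpha<2<3Q/K$. So every multiple of $1/K$ in $I/Q$ belongs to $\{0,1/K,2/K\}$. Let $G$ consist of the vectors $d/K$ modulo $\Z^n$, where $d\in\Z^n$ and $K$ divides $\sum_id_i$. A nonzero $d\in\{0,1,2\}^n$ has $0<\sum_id_i<K$, so $G$ is a group code for $I/Q$. Its growth factor is
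\begin{equation}
K^{1-1/n}\ge K-\frac{K\log K}{n}=K-(2+o(1))\lambda>Q.
\end{equation}
\end{IEEEproof}

For the remaining arcs, we perturb the lattice $\Z^W$ so that every vector other than $0$ and $\pm e_i$ becomes slightly longer. The next lemma provides the perturbation. Its conclusion is a strict form of the sign property of $P_0$-matrices used in \cite{BPZ}.

\begin{lemma}\label{lem:skew}
Let $S$ be the $W\times W$ matrix with $S_{ij}=W^2\sgn(i-j)+(i-j)$. If $d\in\{0,\pm1\}^W$ has at least two nonzero entries, then $d_i(Sd)_i\ge1$ for some $i$.
\end{lemma}
\begin{IEEEproof}
Since $S$ is skew-symmetric, the integers $d_i(Sd)_i$ have sum zero. If none is positive, then $(Sd)_i=0$ whenever $d_i\ne0$. As $|\sum_j(i-j)d_j|<W^2$, each such $i$ satisfies both
\begin{equation}
\sum_j\sgn(i-j)d_j=0\quad\mbox{and}\quad\sum_j(i-j)d_j=0.
\end{equation}
The second equation, for two different values of $i$, gives $\sum_jd_j=0$. The first equation, for the least $i$ with $d_i\ne0$, then gives $d_i=0$. This is a contradiction.
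\end{IEEEproof}

\begin{lemma}\label{lem:block}
There is a nonsingular integer matrix $F$, of some size $n\times n$, with
\begin{equation}\label{eq:detF}
|\det F|^{1/n}\ge Q-O\left(\frac{\log\lambda}{\lambda}\right)\quad\mbox{and}\quad\|F^{-1}\|\le\frac2Q,
\end{equation}
that has the following property. If $x\ne0$, $Fx\in Q\Z^n$ and $\|x\|\le R\triangleq1+4\lambda/Q$, then there are a sign $\sigma\in\{\pm1\}$ and an index $i$ such that
\begin{equation}\label{eq:short}
x_i=\sigma+O\left(\frac1{\lambda^3Q}\right)\quad\mbox{and}\quad Q\,\omega(x)=\sigma+O(\lambda^{-13}).
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{Construction.} Let $\ell$ be the largest odd integer not exceeding $\lambda/(14\log\lambda)$, and put
\begin{equation}
W=\ell\lceil\lambda\rceil,\qquad K_0=\lfloor Q\rfloor-1,\qquad u=\left(\frac{Q-K_0}{K_0}\right)^{1/\ell}.
\end{equation}
Then $W\le\lambda^2$ and $\log(1/u)=(14+o(1))\log\lambda$. So $\lambda^{-15}\le u\le\lambda^{-13}$. In particular, any fixed power of $\lambda$ divided by $Q$ is $o(u)$.

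Let $\pi$ be a permutation of $\{1,\cdots,W\}$ whose cycles all have length $\ell$. Let $Z$ be the matrix with $(Zy)_i=y_{\pi^{-1}(i)}$, and put $U=\mathrm{Id}+uZ$. Weighted cyclic shifts are also used for non-integer circumferences in \cite{BPZ}, which extends \cite{Bau}. Since $\ell$ is odd and $1+u^\ell=Q/K_0$,
\begin{equation}
QU^{-1}=K_0\sum_{j=0}^{\ell-1}(-uZ)^j\quad\mbox{and}\quad\det U=\left(\frac Q{K_0}\right)^{W/\ell}.
\end{equation}
All diagonal entries of $QU^{-1}$ equal the integer $K_0$. Hence $E=QU^{-1}-[QU^{-1}]$ has zero diagonal, and $\|E\|\le W/2$. With $S$ from Lemma \ref{lem:skew}, define
\begin{equation}
\Phi=\lceil\lambda^3\rceil S-\lceil\lambda^{10}\rceil Z^T+E\quad\mbox{and}\quad F_0=QU^{-1}-\Phi.
\end{equation}
Then $F_0$ is integral and $\Phi$ has zero diagonal. Since $\|S\|\le2W^3\le2\lambda^6$, we have $\|\Phi\|=O(\lambda^{10})$. Finally, let $K_1=\lfloor Q-6\lambda\rfloor$, $n=W+1$, and
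\begin{equation}
F=\begin{pmatrix}F_0&0\\-\one^T&K_1\end{pmatrix}.
\end{equation}

\emph{Proof of (\ref{eq:detF}).} We have $\|F/Q-\mathrm{Id}\|=O(u)$. So $F$ and $F_0$ are nonsingular, and $\|F^{-1}\|\le2/Q$. Moreover,
\begin{equation}
\frac{\det F}{Q^n}=\frac{K_1}{Q}\left(\frac{K_0}{Q}\right)^{W/\ell}\det\left(\mathrm{Id}-\frac{U\Phi}{Q}\right).
\end{equation}
For a $W\times W$ matrix $X$ with $\|X\|\le1/2$, we have $\log\det(\mathrm{Id}-X)=-\tr X+O(W\|X\|^2)$. Here $\tr(U\Phi)=u\tr(Z\Phi)=O(W\lambda^{-3})$. Thus
\begin{equation}
\frac1n\log\frac{\det F}{Q^n}\ge-\frac1Q\,O\left(\frac\lambda W+\frac1\ell+\frac1{\lambda^3}\right)=-O\left(\frac1{\ell Q}\right),
\end{equation}
which gives (\ref{eq:detF}).

\emph{Proof of (\ref{eq:short}).} Write $x=(y,g)$ with $y\in\R^W$ and $g=\omega(x)$. Then $F_0y=Qd$ and $K_1g-\one^Ty=Qd'$, with $d\in\Z^W$ and $d'\in\Z$. From $d=U^{-1}y-\Phi y/Q$ and $\|y\|\le R$, we get $\|d-y\|=O(u)$. So $d\in\{0,\pm1\}^W$. Substituting in $y=Ud+U\Phi y/Q$ gives, in the maximum norm,
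\begin{equation}\label{eq:expand}
y=d+uZd+\frac{\Phi d}{Q}+O\left(\frac1{\lambda^3Q}\right).
\end{equation}
Hence, whenever $d_i\ne0$,
\begin{equation}\label{eq:margin}
d_iy_i=1+u\,d_id_{\pi^{-1}(i)}+\frac{\lceil\lambda^3\rceil d_i(Sd)_i-\lceil\lambda^{10}\rceil d_id_{\pi(i)}+O(\lambda^2)}{Q}.
\end{equation}
The left side is at most $R$. This excludes three cases in turn.
\begin{enumerate}
\item Suppose that $d_id_{\pi^{-1}(i)}=1$ for some $i$. Then (\ref{eq:margin}) is at least $1+u-O(\lambda^{10}/Q)>R$. So consecutive nonzero entries on a cycle have opposite signs. Since $\ell$ is odd, each cycle contains a zero entry.
\item Suppose that two consecutive entries are nonzero. Let $i$ be the first index of their run of nonzero entries. Then $d_{\pi^{-1}(i)}=0$ and $d_id_{\pi(i)}=-1$. So (\ref{eq:margin}) is at least $1+(\lambda^{10}-O(\lambda^9))/Q>R$. Therefore both neighbors of every nonzero entry are zero.
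\item Suppose that $d$ has at least two nonzero entries. For the index given by Lemma \ref{lem:skew}, (\ref{eq:margin}) is at least $1+(\lambda^3-O(\lambda^2))/Q>R$.
\end{enumerate}
Thus $d=0$ or $d=\sigma e_i$. In the first case, $y=0$. In the second case, (\ref{eq:expand}) gives $\one^Ty=\sigma+O(u)$. In both cases $|\one^Ty|\le2$. If $d'\ne0$, then
\begin{equation}
|g|\ge\frac{Q-2}{K_1}\ge1+\frac{6\lambda-2}{Q}>R,
\end{equation}
which is impossible. So $g=\one^Ty/K_1$. Since $x\ne0$, we must have $d=\sigma e_i$, and $Qg=\sigma+O(u)$. The estimate for $x_i=y_i$ follows from (\ref{eq:expand}), because $Z$ and $\Phi$ have zero diagonals.
\end{IEEEproof}

The last coordinate in Lemma \ref{lem:block} has size about $1/Q$. The rounding error in Lemma \ref{lem:trap} is therefore of order $1/Q^2$, which leads to the main result.

\begin{theorem}\label{th:main}
There are absolute constants $C$ and $q_0$ such that, for every real $q\ge q_0$, each $\gamma$ with $1<\gamma<q-C\log\log q/\log q$ is achievable at $q$. Consequently,
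\begin{equation}
q-C\,\frac{\log\log q}{\log q}\le\gamma^-(q)\le\gamma^+(q)\le q.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Put $Q=q-2/\log q$ and $a'=\alpha/Q$. For large $q$,
\begin{equation}
q\alpha-Q=\frac2{\log q}-\frac q{\lambda Q}>0,
\end{equation}
so $1/q<a'<1/4$. By Theorems \ref{th:merge} and \ref{th:moduli}, it suffices to find, for each $\theta\in[0,\alpha]$, a group code for $I/Q$ with growth factor at least $Q-O(\log\lambda/\lambda)$.

For $\theta\ge4\lambda/Q$, this is Lemma \ref{lem:far}. For $\theta<4\lambda/Q$, we apply Lemma \ref{lem:trap} to the matrix of Lemma \ref{lem:block}, with $c=1/Q$ and $\kappa=\lambda^{-12}$. Then
\begin{equation}
\eta\le\frac4{\lambda^{11}Q}+\frac2{Q^2}\le\frac1{2\lambda Q}.
\end{equation}
By (\ref{eq:short}), every nonzero $x\in\Lambda$ has $\|x\|\ge1-O(1/(\lambda^3Q))>\alpha+\eta$. This is condition 1). Next, $I\subset[-\alpha,R]$. So a nonzero $x\in\Lambda\cap I^n$ satisfies (\ref{eq:short}), and $\sigma=-1$ is excluded because it would give $x_i<-\alpha$. Hence $|Q\,\omega(x)-1|\le\kappa$, which is condition 2). Lemma \ref{lem:trap} gives group codes whose growth factors tend to $|\det F|^{1/n}$, and (\ref{eq:detF}) completes the proof.
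\end{IEEEproof}

\section{Integer Moduli and Relation to Shannon Capacity}\label{sec:gen}

\subsection{Integer Moduli}
The moduli above are rational multiples of $M$. When $M$ is large, they can be rounded to integers.

\begin{corollary}
Let $q$ and $\gamma$ satisfy the conditions for achievability in Theorem \ref{th:const} or Theorem \ref{th:main}. There is a constant $C_1=C_1(q,\gamma)$ with the following property. For all sufficiently large $L$, every integer $M\ge C_1q^L$, and $\tau=M/(2q)$, there are at most $L$ integer moduli in $[M/2,M]$ with dynamic range at least $M\gamma^L$.
\end{corollary}
\begin{IEEEproof}
Both proofs give a cyclic code for some $\cA_a$ with $a>1/q$ and growth factor larger than $\gamma$. Choose $q'\in(4,q)$ with $a>1/q'$, and put $\tau'=M/(2q')$. Let $m_i$ be the moduli of Theorem \ref{th:moduli} for $q'$. For large $L$ we have $\Pi_k\ge\gamma^L$, and Proposition \ref{pr:pack} gives $\Pi_k\le2q^L$.

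Use the integer moduli $m_i'=\lceil m_i\rceil$, so that $m_1'=M$. For $0\le N<M\Pi_k$, the folding integers $n_i'$ with respect to these moduli are less than $2\Pi_k\le4q^L$. The observations satisfy
\begin{equation}
\tilde r_i=N-n_i'm_i+\bigl(\triangle r_i-n_i'(m_i'-m_i)\bigr).
\end{equation}
The term in parentheses has absolute value at most $\tau+4q^L$. This is at most $\tau'$ if $C_1=8/(1/q'-1/q)$. So (\ref{eq:obs}) holds with $\tau'$ in place of $\tau$, and \textbf{Algorithm \ref{alg}}, run with the moduli $m_i$, returns the integers $n_i'$.
\end{IEEEproof}

\subsection{Relation to the Shannon Capacity of Odd Cycles}
Call a subset of $(\Z/p\Z)^L$ independent if any two of its elements have cyclic distance at least $2$ in some coordinate. The Shannon capacity $\Theta(C_p)$ is the supremum of $|X|^{1/L}$ over all $L$ and all independent sets $X$. For odd $p\ge5$, Lov\'asz \cite{Lov} proved that
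\begin{equation}\label{eq:lov}
\Theta(C_p)\le\frac{p\cos(\pi/p)}{1+\cos(\pi/p)}<\frac p2.
\end{equation}

\begin{corollary}\label{cor:shannon}
For every odd integer $p\ge5$, we have $\gamma^+(p/2)\le\Theta(C_p)<p/2$.
\end{corollary}
\begin{IEEEproof}
Take $L$ moduli with dynamic range $D$ at $q=p/2$. By $(\ast)$ in the proof of Proposition \ref{pr:pack}, for each integer $j$ with $1\le j<(D-2\tau)/M$ there is an $i$ such that $\langle jM/m_i\rangle>2\tau/m_i\ge2/p$. Hence the vectors
\begin{equation}
\bigl(\lfloor pjM/m_i\rfloor\bmod p\bigr)_{1\le i\le L},\qquad0\le j<(D-2\tau)/M,
\end{equation}
are distinct and form an independent set. So $D\le M\Theta(C_p)^L+2\tau$, and (\ref{eq:lov}) applies.
\end{IEEEproof}

\begin{remark}
Corollary \ref{cor:shannon} shows that the error term in Theorem \ref{th:main} cannot be dropped. It also shows that Theorem \ref{th:main} implies Bohman's limit $p/2-\Theta(C_p)\to0$ \cite{Boh}. In this sense, the cyclic structure of a residue number system and the common shift of its remainders cost only $o(1)$ in the growth factor, compared with arbitrary codes.
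\end{remark}

\section{Conclusion}\label{sec:con}
We studied the selection of many real moduli of size at most $M$ when $q=M/(2\tau)$ is fixed. For every $q>4$, the best growth factor of the dynamic range per modulus lies between $q-8/5$ and $q$, and its distance from $q$ tends to zero as $q\to\infty$. For large $q$, this is about twice the factor given by common-factor moduli. The folding integers are determined with a number of arithmetic operations linear in the number of moduli, and the same growth holds for integer moduli that are exponentially large in this number. We have not determined the exact growth factor at any fixed $q>4$. It also remains open how few moduli are needed to come close to it.

\end{document}
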